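# A SHORT PROOF OF KABAILA'S THEOREM ON VARIABLE SELECTION IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Kabaila (2002, *Econometric Theory* 18, 913–925) compares the criteria AIC and BIC for nested cosine regressions with equally spaced design points and independent, identically distributed normal errors. He proves that, for each large sample size $n$, there is a regression function with infinitely many nonzero coefficients for which the loss of AIC is never below that of BIC and is more than twice as large with probability exceeding 0.13. The number $K_n$ of candidate models is required to satisfy $K_n\to\infty$ and $K_n=o(n^{1/2}/\log n)$. We give a short, self-contained proof. A regression function that vanishes at the design points removes every bias term, and the strong law of large numbers then handles both criteria. The proof needs only $K_n\to\infty$ and $K_n=o(n)$, and it gives 0.14 in place of 0.13.

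## 1. INTRODUCTION

Shibata (1981) establishes the asymptotic efficiency of AIC (Akaike, 1974) in a class of normal linear regressions with infinitely many nonzero coefficients. BIC (Schwarz, 1978) does not in general have this property. Kabaila (2002) points out that Shibata's limit is taken with the coefficients held fixed. His main result, Theorem 4.1 of that paper, concerns a cosine regression satisfying Shibata's conditions. It shows that at each large sample size some admissible coefficient vector makes BIC the better criterion. A related theme appears in Liu and Yang (2011), who discuss how an infinite-dimensional regression can be "practically parametric" at a given sample size.

Kabaila's proof, the only one known to us, rests on five appendixes. It computes the bias of each fitted model from discrete orthogonality relations and makes part of this bias zero and the rest small. It then expands the exponentiated criteria, with remainders uniform over the candidate models, and appeals to a standard argument to show that BIC selects the smallest model.

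We keep Kabaila's plan, which is to make every regressor after the first useless and to consider the event that AIC nevertheless admits the second. We simplify its execution in two ways. First, we choose a regression function that is zero at all design points, so there is no bias to compute. Second, we represent both criteria, for all sample sizes, through one sequence of $\chi^2_1$ variables. The strong law and the inequality $\log(1+x)\le x$ then replace both the uniform expansions and the separate consistency argument for BIC.

The tools are classical. The aliasing of cosines on an equally spaced grid is recorded in Kabaila's Lemma A.1. Partial sums of $\chi^2_1$ variables are used to study overfitting by Shibata (1976) and Woodroofe (1982); see also Nishii (1984) for limiting selection probabilities in normal regression. Our proof does not rely on any result of these papers.

Section 2 sets out the model, and Section 3 recalls the results of Shibata and Kabaila. Section 4 contains the proof. Section 5 compares it with the original and applies it to a question raised by Kabaila.

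## 2. THE DATA-GENERATING MECHANISMS AND THE CRITERIA

For $\beta=[\beta_1,\beta_2,\ldots]'\in\ell_2$, let

$$f(t)=\sum_{k=0}^{\infty}\beta_{k+1}\frac{\cos(kt)}{k+1}.$$

Write $\mathcal B$ for the set of $\beta\in\ell_2$ that have infinitely many nonzero components and for which $f$ is twice differentiable. The function $f$ is observed with noise at the points $t_i=2\pi i/n$, $i=0,\ldots,n-1$. Put

$$c_k=[\cos((k-1)t_0),\ldots,\cos((k-1)t_{n-1})]',$$

and let $X_n$ have columns $c_1,\ c_2/2,\ c_3/3,\ldots$. Then $X_n\beta=[f(t_0),\ldots,f(t_{n-1})]'$, and the data are

$$Y=X_n\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad \sigma>0.$$

For $1\le j\le K_n$, model $j$ regresses $Y$ on the matrix $X(j)$ formed by the first $j$ columns of $X_n$. As in Kabaila (2002), the number of models is restricted as follows.

**Assumption A.** The integers $K_n$, $n\ge4$, satisfy $1\le K_n<\lfloor n/2\rfloor$, $K_n\to\infty$, and $K_n/n\to0$.

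Each $X(j)$ has full column rank, because a nonzero trigonometric polynomial of degree less than $n/2$ has fewer than $n$ zeros in $[0,2\pi)$. Let $\hat\beta(j)$ be the least squares estimator in model $j$, and let $|\cdot|$ be the Euclidean norm. The residual variance and the loss are

$$\hat\sigma^2(j)=n^{-1}|Y-X(j)\hat\beta(j)|^2,\qquad d(\hat\beta(j),\beta)=|X(j)\hat\beta(j)-X_n\beta|^2.$$

In Kabaila's notation this loss is $\|[\hat\beta(j)',0,0,\ldots]'-\beta\|^2_{M_n}$, where $M_n=X_n'X_n$. The criteria are

$$AIC(j)=n\log\hat\sigma^2(j)+2j,\qquad BIC(j)=n\log\hat\sigma^2(j)+j\log n,$$

with $\log0=-\infty$. Their smallest minimizers over $\{1,\ldots,K_n\}$ are denoted by $\hat j_n$ and $\tilde j_n$, respectively.

## 3. THE POINTWISE COMPARISON AND THE COMPARISON AT FIXED SAMPLE SIZE

The two results in this section are recalled for comparison only. Under Assumption A, for fixed $\beta\in\mathcal B$ and $\sigma$, Shibata's efficiency theorem takes the form

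$$\frac{d(\hat\beta(\hat j_n),\beta)}{\min_{1\le j\le K_n}E\,d(\hat\beta(j),\beta)}\xrightarrow{p}1$$

(see Kabaila, 2002, Theorem 3.1). Kabaila instead fixes $n$, lets $\beta$ vary, and studies

$$\rho_n=\frac{d(\hat\beta(\hat j_n),\beta)}{d(\hat\beta(\tilde j_n),\beta)}.$$

His main theorem supposes that $\sigma$ is fixed, that Assumption A holds, and that

$$n^{1/2}\log(n)K_n=o(n). \tag{1}$$

It asserts that for each sufficiently large $n$, some $\beta\in\mathcal B$ gives $\rho_n\ge1$ and $P(\rho_n>2)>0.13$.

## 4. A SHORT PROOF OF THE COMPARISON AT FIXED SAMPLE SIZE

The following statement contains Kabaila's theorem. Condition (1) is not needed.

**THEOREM 4.1.** *In the model of Section 2, suppose that Assumption A holds, and fix $\sigma>0$. There is an $n_0$, depending only on $\{K_n\}$, such that for each $n\ge n_0$ some $\beta\in\mathcal B$ has the following properties.*

*(a) For every data vector $Y$, $d(\hat\beta(\hat j_n),\beta)\ge d(\hat\beta(\tilde j_n),\beta)$. Thus $\rho_n\ge1$ whenever its denominator is nonzero, which is so with probability one.*

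*(b) $P(\rho_n>2)>0.14$.*

**Proof.** *Choice of $\beta$.* Given $n\ge8$, take

$$f(t)=-1+\sum_{m=1}^{\infty}2^{-m}\cos(mnt).$$

That is, $\beta_1=-1$, $\beta_{mn+1}=(mn+1)2^{-m}$ for $m\ge1$, and all other components are zero. The coefficients decay geometrically, so $\beta\in\ell_2$ and $f$ is infinitely differentiable. Hence $\beta\in\mathcal B$. Because $\cos(mnt_i)=1$ for all $m$ and $i$, we have $X_n\beta=0$ and $Y=\varepsilon$.

By Gram–Schmidt, choose an orthonormal basis $u_1,\ldots,u_n$ of $\mathbf R^n$ such that $u_1,\ldots,u_j$ span the column space of $X(j)$ for each $j\le K_n$. The variables $W_i=(u_i'\varepsilon/\sigma)^2$ are independent and $\chi_1^2$ distributed. Put $S_j=W_1+\cdots+W_j$. As $X(j)\hat\beta(j)$ is the orthogonal projection of $\varepsilon$ onto the span of $u_1,\ldots,u_j$,

$$d(\hat\beta(j),\beta)=\sigma^2S_j,\qquad n\hat\sigma^2(j)=\sigma^2(S_n-S_j). \tag{2}$$

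*Part (a).* If some $\hat\sigma^2(j)$ is zero, both criteria select the first such $j$. Otherwise, adding $AIC(\hat j_n)\le AIC(\tilde j_n)$ to $BIC(\tilde j_n)\le BIC(\hat j_n)$ gives

$$(\log n-2)(\hat j_n-\tilde j_n)\ge0.$$

Since $\log n>2$, in either case $\hat j_n\ge\tilde j_n$. Now (a) follows from (2), because $S_j$ is nondecreasing and $S_1>0$ almost surely.

*Part (b).* By (2), $\hat j_n$, $\tilde j_n$, and $\rho_n=S_{\hat j_n}/S_{\tilde j_n}$ are functions of $W_1,\ldots,W_n$ that do not involve $\sigma$. Each probability $P(\rho_n>2)$ is therefore unchanged if we use, for all $n$, a single infinite sequence $W_1,W_2,\ldots$ of independent $\chi^2_1$ variables. We do so.

By the strong law, almost every realization satisfies $S_j/j\to1$ and $W_1>0$. Fix such a realization. Then $H=\sup_{j\ge2}S_j/(j-1)$ is finite. Also $S_n-S_{K_n}>n/2$ for all large $n$, because $K_n=o(n)$. For $2\le j\le K_n$, put

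$$G_n(j)=n\log\frac{\hat\sigma^2(1)}{\hat\sigma^2(j)}=n\log\left(1+\frac{S_j-S_1}{S_n-S_j}\right).$$

For all large $n$, the inequality $\log(1+x)\le x$ gives, simultaneously for these $j$,

$$G_n(j)\le 2S_j\le 2H(j-1)<(j-1)\log n.$$

This says that $BIC(1)<BIC(j)$. Hence $\tilde j_n=1$ for all large $n$. On the other hand,

$$AIC(1)-AIC(2)=G_n(2)-2\to W_2-2.$$

So if $W_2>\max(W_1,2)$, then for all large $n$ we have $\hat j_n\ge2$ and

$$\rho_n\ge\frac{W_1+W_2}{W_1}>2.$$

Fatou's lemma and the symmetry between $W_1$ and $W_2$ now yield

$$\liminf_{n\to\infty}P(\rho_n>2)\ge P\big(W_2>\max(W_1,2)\big)=\tfrac12P\big(\max(W_1,W_2)>2\big)=\frac{1-p^2}{2},$$

where $p=P(\chi_1^2\le2)=0.8427\ldots$. The right-hand side is $0.1449\ldots>0.14$. ■

## 5. DISCUSSION

Three elements of Kabaila's argument remain in Section 4: the change to orthonormal coordinates, the inequality $\tilde j_n\le\hat j_n$, and the comparison of $AIC(2)$ with $AIC(1)$. The second is obtained by the usual device of adding two optimality inequalities. The orthogonality relations and bias formulas of his Appendixes A and B are no longer required. Neither are the uniform expansions of his Appendix E, which is where he uses condition (1).

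The strong law argument does not depend on the bias being exactly zero, and it also covers the parameters that Kabaila chooses. For these, $X_n\beta=a_nc_1+\sigma b_nv_n$, where $v_n$ is a unit vector orthogonal to $c_1,\ldots,c_{K_n}$ and $b_n\to0$. Take $u_n=v_n$, and write $W_i=Z_i^2$ with $Z_i=u_i'\varepsilon/\sigma$. In (2), the loss becomes $\sigma^2(S_j+b_n^2)$, and $S_n$ is replaced by $T_n=S_{n-1}+(Z_n+b_n)^2$. When the $Z_i$ are taken from a single infinite sequence, $T_n/n\to1$ almost surely, so the conclusions about $\hat j_n$ and $\tilde j_n$ are unchanged. Finally, if $W_2>W_1$, then $(S_2+b_n^2)/(S_1+b_n^2)>2$ for all large $n$.

The only property of $\beta$ used to prove (a) and (b) was $X_n\beta=0$. This has the following consequence.

**COROLLARY 5.1.** *Under the assumptions of Theorem 4.1, let $\mathcal C$ be a nonempty subset of $\mathcal B$ that is closed under changes to finitely many components. Then for each $n\ge n_0$, some $\beta\in\mathcal C$ satisfies (a) and (b).*

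**Proof.** Take any $\gamma\in\mathcal C$. Since $c_{k+n}=c_k$ for all $k$, the vector $X_n\gamma$ lies in the span of $c_1,\ldots,c_n$. We can therefore change the first $n$ components of $\gamma$ to obtain $\beta\in\mathcal C$ with $X_n\beta=0$. ■

Kabaila (2002, Sect. 5) asks for a broad subclass of $\mathcal B$ on which, in large samples, AIC is nowhere worse than BIC and is somewhere better. As a candidate he suggests a condition of the type $\Delta_m(\beta)\to\infty$ as $m\to\infty$. Here $\Delta_m(\beta)$ is the squared distance from $X_m\beta$ to the column space of $X(K_m)$ at sample size $m$.

Changing the first $r$ components of $\beta$ does not affect $\Delta_m(\beta)$ once $K_m\ge r$. So the class $\{\beta\in\mathcal B:\Delta_m(\beta)\to\infty\}$ is either empty or covered by Corollary 5.1. When losses are compared over the whole class at each fixed large $n$, this class therefore lacks the desired property. The corollary does not address classes defined by a lower bound on $\Delta_m(\beta)$ that is uniform in $\beta$, and we do not settle that version of the question.
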